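# How deep must trees be for MDI importances to be Shapley values? The exact exponent for Shannon entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutera et al. (2021) showed that the Mean Decrease of Impurity (MDI) importances of totally randomized trees are the Shapley values of the mutual information. Such trees can need depth of order $2^d$ on a problem that one tree of depth $d$ solves exactly. We determine how much of this cost any other way of growing trees can save. For noise-free problems with independent uniform binary inputs and $C$ classes, the worst-case depth needed to approach the Shapley values has binary logarithm $(d+\log_2 C)^2/(4d)$, to first order. For two classes, depth $2^{d/4+o(d)}$ is thus necessary and sufficient. With $2^{d-o(d)}$ classes, totally randomized trees already have the optimal exponent. The lower bound applies to all forests, whatever their splitting rule, pruning or weights. The matching upper bound comes from a new family of randomized trees.

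## 1 Motivation

MDI importances are obtained for free when a forest is grown, but they depend on how it is grown. Building on Louppe et al. (2013), Sutera et al. (2021) identified a case where they are canonical. With categorical variables, Shannon entropy and infinitely many examples and trees, totally randomized trees give the Shapley values of the game $S\mapsto I(Y;S)$. They also showed that the identity fails when each split is the best of $K>1$ candidates, although such splits may be statistically preferable.

One would like to keep the identity with smaller trees. Its failure for greedy splits does not exclude this, since some other rule could select useful variables and still share the credit correctly.

We make two contributions. First, we construct problems on which every forest needs exponential depth to approach the Shapley values (Section 3). Second, we construct forests that approach them on every problem of the same class, with the same exponent (Section 4). Earlier work is discussed in Section 5 and the bounds are evaluated in Section 6. All proofs are in Appendix A.

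## 2 Background

Logarithms are in base 2, $h$ is the binary entropy function, and constants in $O(\cdot)$ are absolute.

**Problems.** The input $X=(X_1,\dots,X_p)$ has the uniform distribution $U$ on $\{0,1\}^p$. In a *$(d,C)$-problem*, the output $Y$ is non-constant, takes at most $C$ values, and is computed from $X$ by a decision tree $T^*$ of depth at most $d$. The number $p$ is arbitrary. Only classes with $P(y)>0$ are considered.

**Trees and forests.** No variable is tested twice on a branch. We identify a node $t$ with the set of inputs reaching it, and write $j(t)$ for the index of its split variable. A tree is *fully developed* if $Y$ is constant on its leaves. A *forest* $\mathcal F$ is any probability distribution over trees, and may depend on the problem in any way. Its *depth* is the largest depth of its trees. Its *mean depth* is the expected length of the branch followed by $X\sim U$ in $T\sim\mathcal F$.

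**Mean decrease of impurity.** With Shannon entropy and population probabilities,
$$\mathrm{Imp}(X_j,T)=\sum_{t:\,j(t)=j}U(t)\,I(Y;X_j\mid t),\qquad \mathrm{Imp}(X_j,\mathcal F)=\mathbb E_{T\sim\mathcal F}\,\mathrm{Imp}(X_j,T).$$

**Shapley values.** Give the variables independent *times* $\pi_1,\dots,\pi_p$, uniform on $[0,1]$. Let $T_\pi$ be the tree that tests all variables by increasing time. The Shapley value (Shapley, 1953) of $S\mapsto I(Y;S)$ is
$$\phi(X_j)=\mathbb E_\pi\,\mathrm{Imp}(X_j,T_\pi).$$
These values sum to $H(Y)$, so we measure the error of a forest by
$$\mathrm{Err}(\mathcal F)=\frac1{H(Y)}\sum_{j=1}^p\big|\mathrm{Imp}(X_j,\mathcal F)-\phi(X_j)\big|.$$
By Theorem 1 of Sutera et al. (2021), totally randomized trees have zero error. Restricted to the variables of $T^*$, they have depth less than $2^d$.

**Class-wise gains.** For a distribution $\mu$ on $\{0,1\}^p$, define the vector $G(\mu,T)$ by
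$$G_j(\mu,T)=\sum_{t:\,j(t)=j}\mu(t)\big(1-H_\mu(X_j\mid t)\big)\ge0.$$
Let $\mu_y$ be the law of $X$ given $Y=y$. An untested variable has entropy 1 at every node, hence
$$\mathrm{Imp}(X_j,T)=\sum_yP(y)\,G_j(\mu_y,T).\tag{1}$$
By the chain rule, $\sum_jG_j(\mu,T)$ is the Kullback–Leibler divergence between the laws of the leaf under $\mu$ and under $U$. Therefore
$$\sum_jG_j(\mu,T)\le\mathrm{KL}(\mu\|U)=\sum_jG_j(\mu,T_\pi),\qquad \mathrm{KL}(\mu_y\|U)=\log\frac1{P(y)}\le d.\tag{2}$$

## 3 MDI importances of shallow forests are not Shapley values

### 3.1 The lookup problem

Fix integers $k,m\ge1$ and $0\le c\le k$, and put $d=k+m$. Let $\sigma=\sqrt{2k}$ if $c\ge1$, and $\sigma=0$ if $c=0$. Choose a $c\times k$ matrix $M$ over $\mathbb F_2$ such that
$$\text{any } u \text{ columns of } M \text{ have rank at least } \min(u,c)-\sigma.\tag{3}$$
Its existence is checked in Appendix A.1.

**Definition 1.** (Lookup problem) The inputs of $\mathcal L(k,m,c)$ are the bits of an *address* $A\in\mathbb F_2^k$ and of one *word* $W_a\in\{0,1\}^m$ for each $a\in\mathbb F_2^k$. The output is $Y=MA$ if all bits of $W_A$ equal 1, and $Y=\bot$ otherwise.

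Reading $A$ and then $W_A$ determines $Y$, so this is a $(d,2^c+1)$-problem. The case $\mathcal L(d-1,1,0)$ is the classical multiplexer. There, totally randomized trees have mean depth at least $p/2\ge2^{d-2}$ even when stopped at pure nodes, because they must test the addressed bit.

### 3.2 Lower bound

Write $\phi(A)$ and $\mathrm{Imp}(A,\mathcal F)$ for the sums over the address bits.

**Theorem 1.** (Lower bound) *In $\mathcal L(k,m,c)$, let $\rho=2^{-m}$. Then $\rho m\le H(Y)\le\rho(m+c+2)$ and*
$$\phi(A)\ge\rho\Big(\frac{k(m+c)}d-\sigma-\frac{\sqrt d}4-1\Big).\tag{4}$$
*Every forest $\mathcal F$ of mean depth $D$ satisfies*
$$\mathrm{Imp}(A,\mathcal F)\le\rho\Big(\log\big(D+2^{c+1}d\big)+\sigma+3\Big).\tag{5}$$

To see the mechanism, condition on a class $y\ne\bot$ and reveal a random fraction $s$ of the variables. About $2^{(1-s)k-c}$ addresses remain possible, and the addressed word shows about $sm$ ones and no zero. Once $s>(k-c)/d$, this word stands out from its competitors. Each of the remaining $k(m+c)/d$ address bits is then predictable and earns a gain close to 1.

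A tree does not see $Y$. To reproduce this effect, it must search for the addressed word before it has finished reading the address. Each bit that it leaves unread doubles the cost of the search.

Theorem 1 has three direct consequences.

**Almost all credit can be misplaced.** Take any depth budget $D=2^{o(d)}$. Set $c=0$ and choose $m$ with $\max(\log D,\sqrt d)\ll m\ll d$. The address then has Shapley value $(1-o(1))H(Y)$, but it receives MDI importance $o(H(Y))$ in every forest within the budget.

**Trees must be very large.** The mean depth of a tree equals the entropy of its leaf. A forest of mean depth $D$ thus contains a tree with at least $2^D$ leaves. An exponential bound on $D$ gives a doubly exponential bound on the number of examples needed to populate these leaves.

**Local MDI is also affected.** The local MDI importances and local Shapley values of Sutera et al. (2021) average over instances to their global versions. By Jensen's inequality, their mean $\ell_1$ distance is at least $H(Y)\,\mathrm{Err}(\mathcal F)$.

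## 4 Guided trees attain the lower bound

### 4.1 Definition

Fix a $(d,C)$-problem and a tree $T^*$ for it. We group the classes by their *rarity* $g_y=\lfloor\log(1/P(y))\rfloor\in\{0,\dots,d\}$. For each non-empty group $\mathcal Y_g=\{y:g_y=g\}$, let $\bar\mu_g$ be the law of $X$ given $Y\in\mathcal Y_g$. Given the times $\pi$, call $X_j$ *early* for $g$ if $\pi_j\le1-g/d$, and *late* otherwise.

The *walk* of group $g$ descends $T^*$ from its root:

- At a node that tests an early variable, it follows the value of that variable in $X$.
- At a node $u$ that tests a late variable, it ignores $X$ and moves to the child $u'$ with probability $\beta(u')=\bar\mu_g(u')/\bar\mu_g(u)$. If $\bar\mu_g(u)=0$, we set $\beta(u')=1/2$.

Let $Q_g$ be the joint law of $X\sim U$ and of the leaf $\Lambda$ where the walk ends. Write $V(\ell)$ for the set of variables tested on the path to a leaf $\ell$ of $T^*$.

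**Definition 2.** (Guided tree) Fix a threshold $\tau$ and a cutoff $D_0$. A variable $X_j$ not yet tested at a node $t$ is *active* if $Q_g(X_j\in V(\Lambda)\mid t)\ge\tau$ for some $g$. The tree $\widetilde T_\pi$ splits each node on the active variable of smallest time. When no variable is active, or when depth $D_0$ is reached, it finishes by following $T^*$ and skipping the variables already tested.

Guided trees are fully developed and have depth at most $D_0+d$.

### 4.2 Upper bound

**Theorem 2.** (Upper bound) *For a $(d,C)$-problem and $0<\varepsilon\le1/2$, let*
$$\kappa=\max_y\frac{g_y\,(d+\log C-g_y)}d,\qquad\theta=\frac1\varepsilon+\log d.$$
*One can choose $\tau$ and $D_0$ so that all guided trees have depth at most $2^{\kappa+O(\sqrt{d\theta}+\theta)}$ and*
$$\mathbb E_\pi\sum_j\big|\mathrm{Imp}(X_j,\widetilde T_\pi)-\mathrm{Imp}(X_j,T_\pi)\big|\le\varepsilon H(Y).$$
*In particular, the forest of guided trees has error at most $\varepsilon$.*

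The proof distinguishes two stages for each class. In the first, only early variables are tested. They carry too little evidence for the skipped ones to matter. In the second, few typical leaves of $T^*$ remain possible, and the tree can test all their variables in the right order. The time $1-g/d$ equalizes the costs of the two stages.

### 4.3 The optimal depth

Let $D^*(d,C,\varepsilon)$ be the least $D$ such that every $(d,C)$-problem has a forest of depth at most $D$ and error at most $\varepsilon$.

**Theorem 3.** (Exact exponent) *For $2\le C\le2^d$ and $d^{-1/2}\le\varepsilon\le1/2$,*
$$\Big|\log D^*(d,C,\varepsilon)-\frac{(d+\log C)^2}{4d}\Big|=O(d\sqrt\varepsilon).$$
*The same holds with mean depth in place of depth, and whether or not trees must be fully developed.*

If $\varepsilon\to0$ in this range and $\log C=(\gamma+o(1))d$, then
$$D^*=2^{(1+\gamma)^2d/4+o(d)}.$$
For two classes, the depth $2^{d+O(1)}$ of totally randomized trees can be reduced to about its fourth root, and no further. For $\gamma=1$, their exponent cannot be reduced at all.

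The bounds also match at each level of class imbalance. For two classes with minority probability $2^{-m}$, Theorems 1 and 2 both give the leading term $m(d-m)/d$.

## 5 Discussion and related works

Louppe et al. (2013) computed the population MDI of totally randomized trees, and Sutera et al. (2021) recognized it as a Shapley value. The same quantity is the population version of SAGE under cross-entropy (Covert et al., 2020). Sutera et al. give a counterexample for greedy splits, and Scornet (2023) shows that interactions make MDI depend on the tree. These negative results concern particular splitting rules. We know of no published bound that covers all forests of a given depth.

Other lower bounds measure different resources. Uribarri and Matakos (2026) count the coalitions that must be evaluated to obtain exact Shapley values. Li et al. (2019) bound the finite-sample bias of MDI and find that it grows with depth, which argues for shallow trees. Theorem 1 exhibits an opposite error, which shallow trees retain even when the distribution is known.

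Several of our tools are borrowed. Repeatedly testing a variable that an algorithm is likely to query, or that has high influence, is standard in query complexity (Smyth, 2002; Aaronson and Ambainis, 2014). Our bound on the number of such tests is of the same kind as Lemma 4.7 of Blanc et al. (2026). Bounding a variance by the chance that two runs meet follows Benjamini et al. (2005). The walks are a form of importance sampling in a tree (Knuth, 1975). The proof of (5) uses the betting interpretation of information (Kelly, 1956), and the sudden recovery of the address is a simple all-or-nothing transition (Niles-Weed and Zadik, 2020).

The query-complexity arguments approximate the *output* of an algorithm, at polynomial cost. Here each variable must receive the right share of information, including in classes of exponentially small probability. This requirement produces the exponent.

## 6 Illustrations

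The table evaluates Theorem 1 on the two-class problem $\mathcal L(d/2,d/2,0)$. Its entries are proved bounds, rounded conservatively.

| $d$ | $\phi(A)/H(Y)$ | $\mathrm{Imp}(A,\mathcal F)/H(Y)$ at mean depth $\le 2d$ | Mean depth needed for $\mathrm{Err}\le0.05$ |
|---|---|---|---|
| 64 | $\ge0.38$ | $\le0.35$ | $\ge180$ |
| 100 | $\ge0.41$ | $\le0.24$ | $\ge6\cdot10^4$ |
| 144 | $\ge0.43$ | $\le0.17$ | $\ge4\cdot10^7$ |
| 400 | $\ge0.46$ | $\le0.07$ | $\ge2\cdot10^{24}$ |

These are worst-case problems, with many variables and a very rare class. In terms of $p=k+m2^k$, exact prediction takes depth at most $2\log p$, whereas a vanishing error takes depth $p^{1/2-o(1)}$ or more.

## 7 Conclusion

We determined, to first order in the exponent, the depth at which entropy-based MDI importances can approach Shapley values. Total randomization can be improved unless the classes are almost as numerous as the leaves, but no splitting rule avoids exponential depth.

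The upper bound is an existence result, since guided trees use $T^*$. It is proved for noise-free outputs and uniform binary inputs, and its extension to noisy outputs is left open. We also leave open the exact exponent at a fixed error $\varepsilon$, which we determine up to $O(\sqrt\varepsilon)$, and the optimal depth at error zero.

## A Proofs

### A.1 Proof of Theorem 1

**Existence of $M$.** The case $c=0$ is trivial. Otherwise, draw $M$ uniformly and let $r=\lfloor\sigma\rfloor+1$. Given $u$ columns, fix an $n\times n$ submatrix of them with $n=\min(u,c)$. If (3) fails for these columns, then some $n-r$ columns of the submatrix span the other $r$. This has probability at most $2^n2^{-r^2}$. A union bound over sets of columns gives $2^{2k-r^2}<1$.

**Entropy.** Each class $y\neq\bot$ has probability $2^{-m-\operatorname{rank}M}$, and these classes have total probability $\rho$. Moreover,
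$$P(\bot)\log\frac1{P(\bot)}=(1-\rho)\log\frac1{1-\rho}\le\rho\log e.\tag{6}$$
The bounds on $H(Y)$ follow.

**Proof of (4).** Fix $y\ne\bot$. Under $\mu_y$, the address is uniform on $\{a:Ma=y\}$, the word $W_A$ consists of ones, and the other words are uniform.

Let $s=(k-c)/d$. Fix $\pi$, let $S$ be the set of variables with time at most $s$, and let $u$ be the number of address bits outside $S$. Since conditioning reduces entropy, the chain rule shows that these $u$ bits have total gain in $T_\pi$ at least
$$u-H_{\mu_y}(A\mid X_S).$$

Call $a$ a *candidate* if $Ma=y$ and $a$ agrees with $A$ on $S$. By (3), there are at most $2^{(u-c)_++\sigma}$ candidates. Let $r_a$ be the number of bits of $W_a$ in $S$. Given $X_S$, the posterior probability of a candidate $a$ is proportional to the weight
$$2^{r_a}\,\mathbf 1\{\text{the bits of }W_a\text{ in }S\text{ all equal }1\}.$$
Given $A$, the true address has weight $2^{r_A}$ and every other candidate has expected weight 1. By Jensen's inequality,
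$$H_{\mu_y}(A\mid X_S)\le\mathbb E_A\log\big(1+2^{(u-c)_++\sigma-r_A}\big)\le1+\sigma+\mathbb E_A(u-c-r_A)_+.$$

Now average over $\pi$. The variables $u\sim\mathrm{Bin}(k,1-s)$ and $r_A\sim\mathrm{Bin}(m,s)$ are independent. Thus $u-c-r_A$ has mean $k-c-sd=0$ and variance at most $d/4$, and its positive part has mean at most $\sqrt d/4$. Also $\mathbb Eu=k(m+c)/d$. Summing over $y\ne\bot$ in (1) and dropping the remaining non-negative terms gives (4).

**Proof of (5).** By concavity of the logarithm, it suffices to treat one tree of mean depth $D$. Extend each branch by testing the remaining bits of $A$ and then those of $W_A$. This cannot lower the importance of $A$, and the resulting tree $T$ has mean depth at most $D+d$.

Say that a node *opens* $a$ if it tests a bit of $W_a$, none of its ancestors does, and $a$ agrees with the address bits tested above it. On the branch of $X$, exactly one node opens $A$. Let $N$ be the number of addresses $a$ with $Ma=MA$ opened on this branch, up to and including $A$.

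The variable $N$ is determined by $A$ and the words other than $W_A$. Its law $q_n=U(N=n)$ is therefore unchanged by conditioning on $Y\ne\bot$.

*Step 1: the gain of the address is controlled by $H(N)$.* Fix $y\ne\bot$. At a node $t$, list in order the addresses $a_1,a_2,\dots$ with $Ma_n=y$ opened strictly above $t$. Define $\omega_n(t)$ as follows:

- If the list has fewer than $n$ entries, $\omega_n(t)=1$.
- Otherwise, let $r$ bits of $W_{a_n}$ have been tested. Then $\omega_n(t)=2^r$ if they all equal 1, and $\omega_n(t)=0$ if not.

Let $\omega=\sum_nq_n\omega_n$. It equals 1 at the root and is unchanged by a split on an address bit. At any other split, it is the average of its values at the two children. Under $\mu_y$, its value at the leaf is at least $q_N2^m>0$.

At a split on a word bit $X_j$ with $\mu_y(t)>0$, the numbers $\omega(t')/(2\omega(t))$ form a probability distribution on the children $t'$. Gibbs' inequality gives
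$$1-H_{\mu_y}(X_j\mid t)\ge\mathbb E_{\mu_y}\Big[\log\frac{\omega(t')}{\omega(t)}\,\Big|\,t\Big].$$
Summing over nodes, the word bits have total gain at least $m-\mathbb E_{\mu_y}\log(1/q_N)$. By (2), all gains sum to at most $m+c$. The address bits thus gain at most $c+\mathbb E_{\mu_y}\log(1/q_N)$. We average over $y\ne\bot$, and bound the class $\bot$ by (2) and (6), to obtain
$$\mathrm{Imp}(A,T)\le\rho\,\big(c+H(N)+\log e\big).\tag{7}$$

*Step 2: $N$ is small.* Suppose that $t$ opens $a$ while $u$ address bits are untested. Under $U(\cdot\mid t)$ these bits are uniform, so (3) gives
$$U(MA=Ma\mid t)\le2^{\sigma-\min(u,c)}\le2^\sigma(2^{-u}+2^{-c}).$$
On one branch, at most $2^u$ addresses are opened for each value of $u\in\{0,\dots,k\}$. Summing over opening nodes with weights $U(t)$ yields
$$\mathbb EN\le2^\sigma\big(k+1+2^{-c}(D+d)\big)\le2^{\sigma-c}\big(D+2^{c+1}d\big).$$
The geometric law maximizes entropy on the positive integers for a given mean, so $H(N)\le\log(e\,\mathbb EN)$. Substituting in (7) and using $2\log e<3$ proves (5). ∎

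### A.2 Proof of Theorem 2

Set
$$\eta=\frac\varepsilon2\,2^{-6/\varepsilon},\quad\delta=\Big(\frac\eta{36d}\Big)^2,\quad\Delta=\sqrt{20d\log(2/\delta)},\quad\Gamma=2^{\kappa+\Delta},\quad\tau=\frac{\delta^5}{4d\Gamma},$$
$$n_0=\lceil2d(d+1)/\tau\rceil,\qquad D_0=n_0\lceil d+\log(1/\delta)\rceil.$$
Since $\log(1/\delta)=O(\theta)$, the depth $D_0+d$ is as claimed. We call *guided splits* those made before the tree switches to $T^*$.

**Lemma 1.** (The cutoff is rarely reached) *For every $\pi$, the $U$-probability of making $D_0$ guided splits is at most $\delta2^{-d}$.*

*Proof.* Fix a node $t_0$ and sum over the guided splits $t$ at or below it. For each $g$,
$$\sum_tU(t\mid t_0)\,Q_g\big(X_{j(t)}\in V(\Lambda)\mid t\big)\le d,$$
because the left side is an expected number of distinct variables of $V(\Lambda)$. There are at most $d+1$ groups and each split variable is active. Hence $\sum_tU(t\mid t_0)\le d(d+1)/\tau$. By Markov's inequality, $n_0$ further guided splits occur with probability at most $1/2$ from any node. Iterating gives the claim. ∎

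Now fix a non-empty group $g$. Write $\bar\mu=\bar\mu_g$, $Q=Q_g$, $s=1-g/d$ and $n_g=\log(1/P(Y\in\mathcal Y_g))$. As $P(Y\in\mathcal Y_g)\le C2^{-g}$, we have $n_g\ge g-\log C$, and so
$$(1-s)(d-n_g)=g-n_g+sn_g=\frac{g(d-n_g)}d\le\kappa.\tag{8}$$

For a leaf $\ell$ of $T^*$, let $\alpha(\ell)$ be the product of $\beta$ over the late steps of its path. Let $w(\ell)$ be the product of $2\beta$ over the early steps. Then
$$Q(\Lambda=\ell\mid X)=\alpha(\ell)\,\mathbf 1\{X\text{ passes the early tests of }\ell\},\qquad\bar\mu(\ell)=w(\ell)\,Q(\Lambda=\ell).\tag{9}$$
A leaf with label in $\mathcal Y_g$ is *good* if $\alpha(\ell)\ge1/\Gamma$ and $2^{g-n_g}w(\ell)\le\Gamma$. Otherwise it is *bad*.

**Lemma 2.** (Most leaves are good) $\mathbb E_\pi\,\bar\mu(\text{bad leaves})\le\delta$.

*Proof.* If $\Delta>10d$, all leaves of the group are good, since $\alpha\ge2^{-d}$ and $2^{g-n_g}w\le2^{2d}$. Assume $\Delta\le10d$.

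Draw $\ell\sim\bar\mu$ step by step, independently of $\pi$. At step $i$, let $z_i=\log(1/\beta)$ for the child taken, and let $\xi_i$ indicate that the tested variable is early. If $\ell$ has depth $r\le d$, then $\sum z_i=r-n_g$ and $\sum(1-z_i)=n_g$. By (8),
$$\log\frac1{\alpha(\ell)}\le\kappa+\sum_i(s-\xi_i)z_i,\qquad g-n_g+\log w(\ell)\le\kappa+\sum_i(\xi_i-s)(1-z_i).$$

No variable repeats on a path, so $\xi_i$ has mean $s$ and is independent of $z_i$ and of the past. Both sums are therefore martingales. Their increments $J_i$ satisfy $|J_i|\le1+z_i$. Conditionally on the past, $\mathbb E2^{z_i}\le2$, and hence $\mathbb E2^{|J_i|}\le4$.

For $0\le\lambda\le1$, we have $e^{\lambda x}\le1+\lambda x+\lambda^2(e^{|x|}-1)$. It follows that, conditionally on the past, $\mathbb E2^{\lambda J_i}\le1+3\lambda^2\le2^{5\lambda^2}$. With $\lambda=\Delta/(10d)$, each sum exceeds $\Delta$ with probability at most $2^{5\lambda^2d-\lambda\Delta}=\delta/2$. ∎

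**Lemma 3.** (Stability of gains) *Let $\mu=(1-b)\nu+b\nu'$, where $\mathrm{KL}(\nu\|U)$ and $\mathrm{KL}(\nu'\|U)$ are at most $d$. For every tree $T$, $\|G(\mu,T)-G(\nu,T)\|_1\le4d\sqrt b$.*

*Proof.* Let $B$ indicate the component of the mixture. Then
$$G_j(\mu,T)=(1-b)G_j(\nu,T)+b\,G_j(\nu',T)-\sum_{t:\,j(t)=j}\mu(t)\,I(X_j;B\mid t).$$
Summed over $j$, the last term is the mutual information between $B$ and the leaf, which is at most $h(b)\le2\sqrt b$. By (2), the distance is at most $2db+2\sqrt b$. ∎

**Lemma 4.** (Guided trees reproduce the gains) *Fix $\pi$ and $y\in\mathcal Y_g$ with $\mu_y(\text{bad leaves})\le1/2$. Let $\nu$ be $\mu_y$ conditioned on the good leaves. Then $\|G(\nu,\widetilde T_\pi)-G(\nu,T_\pi)\|_1\le28d\delta$.*

*Proof.* Since $P(y)>2^{-g-1}$, we have $\mu_y\le2^{g+1-n_g}\bar\mu$. With (9) and the definition of good leaves, this gives
$$\nu(\ell)\le4\Gamma\,Q(\Lambda=\ell)\quad\text{for every leaf }\ell\text{ of }T^*.\tag{10}$$
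Below we only consider nodes $t$ of $\widetilde T_\pi$ with $\nu(t)>0$.

*Step 1: reduction to individual splits.* A node is in the *first stage* if some early variable is active at it and at each of its ancestors. Otherwise it is in the *second stage*. Cut each branch at the first node $t$ of one of these types:

1. $t$ is in the first stage and $\nu(t)<\delta U(t)$;
2. $t$ has depth $D_0$;
3. no variable is active at $t$.

All splits above the cut are guided. At such a split, on $X_i$, let $Z$ be the set of untested variables of smaller time than $X_i$. They are all inactive. Put $I_t=I_\nu(X_i;X_Z\mid t)$.

Define $R_j(t)=1-H_\nu(X_j\mid t,\{X_l:\pi_l<\pi_j\})$ if $X_j$ is untested at $t$, and $R_j(t)=0$ otherwise. At the root, $R=G(\nu,T_\pi)$. By the chain rule,
$$\|R(t)\|_1=\mathrm{KL}\big(\nu(\cdot\mid t)\,\|\,U(\cdot\mid t)\big)\le d.$$
The inequality holds because $\nu$ is uniform on a union of leaves of $T^*$.

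At a split on $X_i$, we have $R_i(t)=1-H_\nu(X_i\mid t)+I_t$. For $j\ne i$, conditioning reduces entropy, so $R_j(t)$ is at most its $\nu$-average over the two children. Telescoping down to the cut gives
$$\sum_j\big(G_j(\nu,T_\pi)-G_j(\nu,\widetilde T_\pi)\big)_+\le\sum_{t\text{ above the cut}}\nu(t)I_t+\sum_{t\text{ on the cut}}\nu(t)\|R(t)\|_1.\tag{11}$$

Nodes of type 1 are disjoint, so their total $\nu$-mass is at most $\delta$. Nodes of type 2 also have mass at most $\delta$, by Lemma 1 and $\nu\le2^dU$. Together they contribute at most $2d\delta$ to (11).

*Step 2: the second stage contributes nothing.* Let $t_1$ be the first second-stage node on a branch, and let $\ell$ be a good leaf that intersects $t_1$. We claim that all early variables of $V(\ell)$ have been tested at $t_1$. Otherwise, take the first untested one on the path to $\ell$. Given $t_1$, the walk reaches its node with probability at least $\alpha(\ell)\ge1/\Gamma\ge\tau$. This variable would be early and active, a contradiction.

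Now let $t$ be at or below $t_1$. By (9), every good leaf $\ell$ that intersects $t$ has $Q(\Lambda=\ell\mid t)=\alpha(\ell)\ge\tau$. All its untested variables are therefore active.

The law $\nu(\cdot\mid t)$ is a mixture of uniform laws on such sets $\ell\cap t$. Under it, the inactive untested variables are thus uniform and independent of the others. Hence $I_t=0$ in the second stage, and $R(t)=0$ at nodes of type 3.

*Step 3: concentration in the first stage.* Fix a first-stage node $t$ above the cut. The variables tested above $t$, the split variable $X_i$ and the variables of $Z$ are all early. Put
$$q_\ell(z)=Q(\Lambda=\ell\mid t,X_Z=z),\qquad r(\ell)=\frac{\nu(\ell)}{Q(\Lambda=\ell)}\cdot\frac{U(t)}{\nu(t)},$$
with $r(\ell)=0$ when $\nu(\ell)=0$. By (10), $r\le L:=4\Gamma/\delta$. Note that $Ld\tau=\delta^4$.

Given the leaf, the early variables have the same law under $\nu$ and $Q$, by (9). Therefore
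$$\nu(\ell,X_Z=z\mid t)=2^{-|Z|}\,r(\ell)\,q_\ell(z).\tag{12}$$
An overline will denote the mean over uniform $z$. In particular, $\sum_\ell r(\ell)\overline{q_\ell}=1$.

The function $q_\ell$ depends only on the coordinates in $V(\ell)$. For $J\subseteq Z$ with $|J|\le d$, let $f_J$ be the sum of $q_\ell$ over the leaves with $V(\ell)\cap J\neq\emptyset$. Since $1-f_J$ is the sum over the other leaves, $f_J$ does not depend on $z_J$. Since the variables of $J$ are inactive, $\overline{f_J}\le d\tau$.

Let $\Phi_\vartheta=\sum_\ell\vartheta(\ell)q_\ell$ with $|\vartheta|\le r$. We claim that if $z$ is fixed on such a set $J$ and uniform elsewhere, then
$$\mathbb E\big|\Phi_\vartheta(z)-\overline{\Phi_\vartheta}\big|\le4\delta^2.\tag{13}$$

Write $\Phi_\vartheta=\Phi'+\Phi''$, where $\Phi'$ collects the leaves whose variables meet $J$. Since $|\Phi'|\le Lf_J$, we have $\mathbb E|\Phi'|\le\delta^4$ whether or not $z_J$ is fixed. The function $\Phi''$ does not depend on $z_J$, so it remains to bound its variance for uniform $z$.

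Fix $\ell$ and let $J_\ell=V(\ell)\cap Z$. The covariance of $q_\ell$ and $q_{\ell'}$ vanishes unless $V(\ell')$ meets $J_\ell$. Moreover, $q_\ell$ and $f_{J_\ell}$ are independent. Hence
$$\sum_{\ell'}|\mathrm{Cov}(q_\ell,q_{\ell'})|\le\overline{q_\ell f_{J_\ell}}+\overline{q_\ell}\;\overline{f_{J_\ell}}\le2d\tau\,\overline{q_\ell}.$$
It follows that $\mathrm{Var}\,\Phi''\le2Ld\tau\sum_\ell r(\ell)\overline{q_\ell}=2\delta^4$. The left side of (13) is thus at most $2\delta^4+\sqrt2\,\delta^2\le4\delta^2$.

*Step 4: the first stage contributes little.* Let $S_i=(-1)^{X_i}$ and define
$$b(z)=\mathbb E_\nu[S_i\mid t,X_Z=z],\qquad b_0=\mathbb E_\nu[S_i\mid t].$$
Let $\zeta(\ell)$ be the value of $S_i$ on $\ell$ if $X_i\in V(\ell)$, and 0 otherwise. By (12), $\overline{\Phi_r}=1$, $\Phi_{r\zeta}=b\,\Phi_r$ and $\overline{\Phi_{r\zeta}}=b_0$. As $|b|\le1$,
$$|b-b_0|\le|\Phi_{r\zeta}-b_0|+|\Phi_r-1|.$$
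Under $\nu(\cdot\mid t,\ell)$, the vector $X_Z$ is fixed on $J_\ell$ and uniform elsewhere. So (13) gives
$$\mathbb E_\nu\big[|b(X_Z)-b_0|\;\big|\;t,\ell\big]\le8\delta^2.\tag{14}$$

For $|x|\le1$, write $1-h\big(\frac{1+x}2\big)=x\chi(x)$, where
$$\chi(x)=\log e\sum_{n\ge1}\frac{x^{2n-1}}{2n(2n-1)}.$$
We have
$$|x^{2n-1}-x'^{2n-1}|\le\min\big(2,(2n-1)|x-x'|\big)\le\sqrt{2(2n-1)|x-x'|}.$$
Using $\sum n^{-3/2}\le3$, we obtain $|\chi(x)-\chi(x')|\le4\sqrt{|x-x'|}$.

Let $\ell$ now denote the leaf of $T^*$ that contains $X$. Then
$$I_t=\mathbb E_\nu\big[S_i\,\big(\chi(b(X_Z))-\chi(b_0)\big)\,\big|\,t\big]=\mathbb E_\nu\big[\zeta(\ell)\big(\chi(b(X_Z))-\chi(b_0)\big)\,\big|\,t\big].$$
Conditioning on $\ell$, then applying Jensen's inequality and (14), gives
$$I_t\le12\delta\;\nu\big(X_i\in V(\ell)\mid t\big).$$
A branch tests at most $d$ variables of $V(\ell)$. The first-stage splits therefore contribute at most $12d\delta$ to (11).

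Altogether, the left side of (11) is at most $14d\delta$. By (2), the negative parts of the differences sum to no more than the positive parts. The $\ell_1$ distance is thus at most $28d\delta$. ∎

**End of the proof.** For $y\in\mathcal Y_g$, let $b_y=\mu_y(\text{bad leaves})$ and $E_y=\|G(\mu_y,\widetilde T_\pi)-G(\mu_y,T_\pi)\|_1$. If $b_y\le1/2$, Lemma 4 and two applications of Lemma 3 give
$$E_y\le8d\sqrt{b_y}+28d\delta.$$
If $b_y>1/2$, this also holds, since $E_y\le2d$.

The average of $b_y$ over the group, with weights proportional to $P(y)$, is $\bar\mu(\text{bad leaves})$. Lemma 2 and Jensen's inequality yield
$$\mathbb E_\pi\sum_{y\in\mathcal Y_g}P(y)E_y\le36d\sqrt\delta\;P(Y\in\mathcal Y_g)=\eta\,P(Y\in\mathcal Y_g).\tag{15}$$

Classes with $g_y\ge1$ have total probability at most $H(Y)$. Their groups contribute at most $\eta H(Y)\le\varepsilon H(Y)/2$.

If the group $g=0$ is non-empty, it consists of one class, of probability $1-\rho>1/2$. Then $H(Y)\ge\rho\log(1/\rho)\ge\rho$, and there are two cases.

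- If $\rho\ge2^{-6/\varepsilon}$, then (15) bounds its contribution by $\eta\le\varepsilon H(Y)/2$.
- Otherwise, (2) bounds it by $2(1-\rho)\log\frac1{1-\rho}\le3\rho\le\varepsilon H(Y)/2$.

By (1), this proves the theorem. ∎

### A.3 Proof of Theorem 3

**Upper bound.** In Theorem 2, $\kappa\le(d+\log C)^2/(4d)$. Since $\varepsilon\ge d^{-1/2}$, we have $\theta=O(\sqrt d)$. Hence $\sqrt{d\theta}+\theta=O(d^{3/4})=O(d\sqrt\varepsilon)$.

**Lower bound.** Define
$$E_0=\varepsilon(d+2)+4\sqrt d+4,\qquad E_1=E_0+\log d+3,\qquad n=\big\lceil2\sqrt{dE_1}\,\big\rceil.$$
Then $E_1=O(\varepsilon d)$ and $2\le n=O(d\sqrt\varepsilon)$.

The importances of one tree sum to at most $H(Y)$. A forest with error at most $1/2$ must therefore put weight at least $1/2$ on trees with a split, and so has mean depth at least $1/2$. This proves the claim when $n>d$, because the main term is then at most $d=O(d\sqrt\varepsilon)$.

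If $n\le d$, choose
$$c=\min\big(\lfloor\log(C-1)\rfloor,\;d-n\big),\qquad k=\lfloor(d+c)/2\rfloor,\qquad m=d-k.$$
Then $0\le c<k$, $m\ge1$ and $2^c+1\le C$, so $\mathcal L(k,m,c)$ is a $(d,C)$-problem. Let $\kappa'=k(m+c)/d$. We have
$$\kappa'\ge\frac{(d+c)^2}{4d}-1=c+\frac{(d-c)^2}{4d}-1\ge c+E_1-1.\tag{16}$$

Suppose a forest of mean depth $D$ has error at most $\varepsilon$ on this problem. Then $\phi(A)-\mathrm{Imp}(A,\mathcal F)\le\varepsilon\rho(d+2)$. Since $2\sigma+\sqrt d/4\le4\sqrt d$, Theorem 1 gives
$$D+2^{c+1}d\ge2^{\kappa'-E_0}.$$
By (16), the right side is at least $2^{c+2}d$. Therefore
$$\log D\ge\kappa'-E_0-1\ge\frac{(d+c)^2}{4d}-E_0-2.$$

Finally, $0\le\log C-c\le n$, and $x\mapsto(d+x)^2/(4d)$ is 1-Lipschitz on $[0,d]$. Hence
$$\log D\ge\frac{(d+\log C)^2}{4d}-O(d\sqrt\varepsilon).$$
The lower bound holds for the mean depth of arbitrary forests, and the upper bound for the depth of fully developed ones. All the stated variants follow. ∎
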